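# Accuracy Thresholds for Direct Search with Monte Carlo Hidden Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper we ask how reliable a Monte Carlo feasibility test must be if the points of stencil failure in the direct search method of Chen and Kelley are to accumulate only at stationary points. We consider Lipschitz objectives on bounded sets in dimension $d\ge3$, and we allow the evaluations in one poll to share a sample. At stencil size $h$ the critical misclassification probability is $h^{(d-1)/2}$ if the returned values are exact. It is $\exp(-h^{1-d})$ if they carry noise, however small. Both thresholds are sharp up to powers of $\log(1/h)$, which in the second case appear in the exponent. Above the thresholds we construct examples with nonstationary limits. Below them we prove stationarity, barring breakdown, for slowly refined lattice stencils, epi-Lipschitz feasible sets, and comparably reliable values.

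**Keywords** Direct Search, Hidden Constraints, Common Random Numbers, Lower Bounds

**Mathematics Subject Classification** 65K05, 90C15, 90C56

## 1 Introduction

In this paper we study the sample sizes needed by a stencil-based search when a simulation both estimates the objective and decides whether a point is feasible. We are motivated by the work of Chen and Kelley [6]. Their method halves the stencil size $h$ whenever a poll finds no better point, and uses $N(h)$ samples in each evaluation. Their Theorem 1 asserts that the points of stencil failure accumulate only at stationary points if $h^2N(h)\to\infty$. The probability $\phi(N)$ of misclassifying a point may tend to zero at any rate.

These conditions are not sufficient, and we find what must replace them. Let $d\ge3$, let $h_m=2^{-m}$, and let $\phi_m$ be the misclassification bound at scale $h_m$. The table gives special cases of our two theorems. Its inequalities need hold only for large $m$.

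| Returned values | Nonstationary limits can occur | Limits are stationary |
|---|---|---|
| Exact | $\phi_m\ge m^2h_m^{(d-1)/2}$ | $\phi_m\le m^{-2}h_m^{(d-1)/2}$ |
| Noisy | $\log(1/\phi_m)\le m^{-2}h_m^{1-d}$ | $h_m^{d-1}\log(1/\phi_m)\to\infty$, and value errors above $h_m^{d+2}$ have probability at most $\phi_m$ |

The negative results hold on a cube, for all direction sets that lie in the unit ball and contain the coordinate directions. The positive results hold for particular direction sets of that kind and for compact epi-Lipschitz feasible sets. As in [6], they apply to runs that do not break down.

The two rows are very different. With Chebyshev error bounds and polynomially decaying $\phi$, exact values call for a polynomial sample size whose degree grows with $d$. Noisy values call for roughly $\exp(h^{1-d})$ samples.

Earlier work on sample sizes gives mainly sufficient conditions. Anderson and Ferris [1] reduce the noise faster than the step. StoMADS [5] uses sufficient decrease, and its constrained version [9] needs numerical estimates of the constraints, which a hidden constraint does not supply. For unconstrained problems, Rinaldi, Vicente, and Zeffiro [13] need $O(h^{-2-\epsilon})$ samples when the noise has enough moments, and $O(h^{-\epsilon})$ with common random numbers and Lipschitz sample paths. Sequential tests are used in [8]. The methods in [5, 8, 9, 13] require sufficient decrease and can enlarge the step, and our lower bounds do not apply to them.

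The closest negative results we know are the deterministic examples in [2, 3] and the theory of Huang and Zhang [12], in which exact direct search fails because too few random directions are polled. Our examples persist however many directions are polled. We know of no earlier dimension-dependent threshold for the reliability of a feasibility test.

We borrow two ideas for the examples. Random switching between landscapes can move a particle uphill, as in Brownian ratchets and Parrondo's games [10]. A long descent path can be folded into a small search space, as in [11].

We describe the method in § 1.1, the optimality condition in § 1.2, and the simulation in § 1.3. We prove the positive results in § 2 and construct the examples in § 3.

The lower bounds are worst-case results. The objectives are nonsmooth and depend on the sample size schedule, and the evaluations in a poll share their random input. We claim no lower bound for mutually independent evaluations or for implementations that cache values.

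### 1.1 The Stencil-Based Search

Fix sample sizes $N_1<N_2<\cdots$. A *poll* at $x$ evaluates the simulation $\tilde f$ on the stencil $\{x\}\cup(x+h_mV)$. The finite set $V$ may change from poll to poll, but we require

$$\{\pm e_1,\dots,\pm e_d\}\subset V\subset\{v:\|v\|\le1\}. \tag{1}$$

The central difference stencil, with any number of random unit directions added, satisfies (1). The method of [6] is as follows.

```
general_mc(x_0)
  x = x_0; m = 1
  for forever do
    Evaluate f~( . , N_m) on the stencil, including its center x.
    if every value is infinite then
      stop                                   (breakdown)
    else if no value is less than the value at x then
      x_m = x; m = m + 1                     (stencil failure)
    else
      x = a stencil point with the least value
    end if
  end for
```

Ties are broken by a fixed ordering of the directions. As in [6], the points $x_m$ are the *major iterates*.

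### 1.2 Hidden Constraints and Stationarity

The objective $f$ is Lipschitz continuous, with constant $L>0$, on an unknown compact set $\mathcal D$. This set contains $x_0$ and lies in a known closed box $X\subset R^d$. Let $T_{\mathcal D}(x)$ be the Clarke tangent cone [7]. A point $x\in\mathcal D$ is *stationary* if

$$f^\circ(x;v):=\limsup_{\substack{y\to x,\ t\downarrow0\\ y,\ y+tv\in\mathcal D}}\frac{f(y+tv)-f(y)}{t}\ge0\quad\text{for all }v\in T_{\mathcal D}(x).$$

The set $\mathcal D$ is *epi-Lipschitz* if the convex cone $T_{\mathcal D}(x)$ has nonempty interior for every $x\in\mathcal D$. Convex bodies are examples. We will use a theorem of Rockafellar [14]: if $v\in\operatorname{int}T_{\mathcal D}(x)$, then $y+tw\in\mathcal D$ for all $y\in\mathcal D$ near $x$, all $w$ near $v$, and all small $t>0$.

### 1.3 The Monte Carlo Model

The simulation is a random function $\tilde f(\cdot,N)$ with values in $R\cup\{\infty\}$. It equals $\infty$ outside $X$. Each poll uses one realization, drawn independently of the past and of the current direction set. Values at different points of one realization may be dependent. This covers both independent calls and common random numbers that are resampled at every poll.

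We take our hypothesis on the errors from [6].

**Assumption 1** *There are positive functions $c_F$ and $\phi\le1$, with $\phi(N)\to0$, such that for all $x\in\mathcal D$ and $\delta>0$,*

$$Prob\left(\frac{c_F(\delta)}{\sqrt N}<|\tilde f(x,N)-f(x)|<\infty\right)\le\delta \tag{2}$$

*and $Prob(\tilde f(x,N)=\infty)\le\phi(N)$. For $x\notin\mathcal D$, $Prob(\tilde f(x,N)<\infty)\le\phi(N)$.*

We have made explicit that (2) concerns finite values. Otherwise it would forbid the rejection of feasible points altogether. Remark 1 treats that stricter reading.

We write $\phi_m=\phi(N_m)$. We say that the *values are exact* if $\tilde f(x,N)\in\{f(x),\infty\}$ for all $x\in\mathcal D$. We assume $d\ge3$ throughout, and write w.p.1 for "with probability one".

## 2 Convergence Theory

Assumption 1 controls a poll before its outcome is known. It cannot be applied directly to the poll that produces $x_m$, as is done in [6], because that poll is selected by its own errors. A small chance of false stencil failure matters if the iteration passes the same point many times. We must therefore show that an iteration which has descended from a nonstationary point is unlikely to climb back.

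At scale $h_m$ we use the direction set

$$V_m=\{k/r_m : k\in Z^d,\ 0<\|k\|\le r_m\}, \tag{3}$$

where the $r_m$ are positive integers tending to infinity. These sets are symmetric and satisfy (1). They are rich in the sense of [6], since every unit vector is the limit of a sequence $v_m\in V_m$.

**Theorem 1** *Let Assumption 1 hold and let $\mathcal D$ be epi-Lipschitz. Assume one of the following.*

*(a) The values are exact, $\phi_m^2h_m^{1-d}\to0$, and $\sum_m\phi_m/h_m<\infty$.*

*(b) There are $\delta_m\in[\phi_m,1]$ such that $h_m^{d-1}\log(1/\delta_m)\to\infty$ and, for large $m$ and all $x\in\mathcal D$,*

$$Prob\left(h_m^{d+2}<|\tilde f(x,N_m)-f(x)|<\infty\right)\le\delta_m .$$

*Use the directions (3), with $r_m\to\infty$ slowly enough that (4) below holds. Then w.p.1 either the iteration breaks down, or stencil failure occurs infinitely often and every accumulation point of $\{x_m\}$ is a stationary point in $\mathcal D$.*

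For $d\ge4$ the last condition in (a) follows from the one before it. In case (a) we put $\delta_m=\phi_m$. The requirements on $r_m$ are $r_m\le m$ and

$$\begin{aligned}&r_m^{3d}\delta_m^2h_m^{1-d}\to0,\quad\sum_m r_m^d\delta_m/h_m<\infty&&\text{in case (a)},\\&r_m^{d+1}=o\big(h_m^{d-1}\log(1/\delta_m)\big)&&\text{in case (b)}.\end{aligned} \tag{4}$$

The hypotheses imply that such a sequence exists. It does not depend on $f$ or $\mathcal D$.

We begin with a standard comparison with a birth and death chain.

**Lemma 1** *Consider a finite Markov chain which is killed w.p.1. Let its states have labels in $\{0,\dots,J\}$ that change by at most one at each step. Suppose that, from any state with label $j<J$, the next change of label exists and is an increase with probability at most $\rho_j/(1+\rho_j)$, where $\rho_j>0$. Then the probability of reaching label $J$ from label $0$ is at most $\prod_{j<J}\rho_j$.*

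*Proof* Let $H(-1)=0$ and $H(j)-H(j-1)=\prod_{i<j}\rho_i^{-1}$. Give $H$ the value $0$ after killing. We have $\rho_j(H(j+1)-H(j))=H(j)-H(j-1)$. Hence $H$, observed at changes of label and at killing, and stopped at label $J$, is a nonnegative supermartingale. The probability is therefore at most $H(0)/H(J)\le\prod_{j<J}\rho_j$. ∎

We now fix $m$, condition on $x_{m-1}$, and drop the index $m$. The iterates at this scale form a Markov chain on

$$Y=\big(x_{m-1}+(h/r)Z^d\big)\cap X,\qquad n=|Y|=O(r^dh^{-d}).$$

The chain is killed by stencil failure or breakdown.

A realization of $\tilde f$ defines a map $T$, which sends each $y\in Y$ to the outcome of a poll at $y$. That realization decreases strictly along the orbits of $T$, so every orbit is killed without repeating a point. There are finitely many possible maps, so one of them has positive probability. If it is drawn $n$ times in succession, the chain is killed. Hence each scale ends w.p.1.

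Let $K=|V_m|$, so that $K+1\le(3r)^d$. Let $\eta=0$ in case (a) and $\eta=h^{d+2}$ in case (b). A realization is *correct at $y$* if it classifies $y$ correctly and, when $y\in\mathcal D$, has error at most $\eta$. This fails with probability at most $2\delta$. A poll is *correct* if the realization is correct on the whole stencil. Given the past, a poll is incorrect with probability at most

$$p=2(K+1)\delta .$$

In both cases $\sum_m p_m/h_m<\infty$.

Extend $f$ from $\mathcal D$ to an $L$-Lipschitz function $\bar f$ on $R^d$. Define $F=f$ on $\mathcal D$ and $F=\bar f+3Lh$ elsewhere. One step changes $F$ by at most $4Lh$. Within a stencil, every feasible point has a smaller value of $F$ than every infeasible point. A correct poll therefore cannot increase $F$ by more than $2\eta$. In case (a), a correct poll either kills the chain or strictly decreases $F$ by moving to a minimizer of $F$ on the stencil.

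**Lemma 2** *Assume the hypotheses of Theorem 1. Fix $\alpha<\beta$, and let $J=\lfloor(\beta-\alpha)/(6Lh)\rfloor$. For all large $m$, uniformly in $x_{m-1}$, a chain started in $\{F\le\alpha\}$ reaches $\{F\ge\beta\}$ with probability at most $2^{-J}$.*

*Proof* For $1\le j\le J$ choose

$$\lambda_j\in\alpha+6Lh(j-1)+(0,Lh]$$

so that $F$ takes no value in $[\lambda_j-2\eta,\lambda_j)$ on $Y$. This is possible because the excluded choices have total length at most $2n\eta=o(h)$. Put $\lambda_0=-\infty$ and $\lambda_{J+1}=\infty$, and give the numbers in $[\lambda_j,\lambda_{j+1})$ the label $j$. Numbers that differ by at most $4Lh$ have labels that differ by at most one. The label of $\alpha$ is $0$ and that of $\beta$ is $J$.

Let $A_j$ be the set of $y\in Y$ for which $F(y)$ has label $j$, and let $n_j=|A_j|$. We treat the two cases separately.

*Case (a).* The point is that an isolated error is undone by the next poll. Let $y_k$ be the chain, put $y_{-1}=y_0$, and label the pair $(y_{k-1},y_k)$ by the label of

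$$M_k=\min\{F(y_{k-1}),F(y_k)\}.$$

The pairs form a Markov chain, and $|M_{k+1}-M_k|\le4Lh$. As long as the chain is alive we have three facts.

- If the poll at $y_k$ is correct, then $M_{k+1}\le M_k$. This is because its stencil contains both $y_k$ and, by symmetry, $y_{k-1}$.
- If the poll at $y_{k-1}$ was correct, then $M_k=F(y_k)\ge M_{k+1}$.
- If both polls are correct, then $M_{k+1}<M_k$.

Start just after a correct poll, and count that poll. Let $\pi$ be the largest probability that two consecutive incorrect polls occur before two consecutive correct ones. Then $\pi\le p^2+p\pi$, so $\pi\le2p^2$ when $p\le1/2$.

Now start from any pair with label $j<J$. The first poll is correct with probability at least $1-p$. Hence, with probability at least

$$(1-p)(1-2p^2)^{n_j}\ge e^{-s_j},\qquad s_j=2p+4p^2n_j,$$

$M$ does not increase until it has decreased $n_j$ times or the chain has been killed. Since $M$ has at most $n_j$ values with label $j$, the next change of label is then not an increase.

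Lemma 1 applies with $\rho_j=e^{s_j}-1\le s_je^{s_j}$. Let $\bar s$ be the mean of $s_0,\dots,s_{J-1}$. The arithmetic-geometric mean inequality gives $\prod_{j<J}\rho_j\le(\bar se^{\bar s})^J$. By (4),

$$\bar s\le2p+4p^2n/J=2p+O(r^{3d}\delta^2h^{1-d})\to0 ,$$

which completes this case.

*Case (b).* We label $y$ by the label of $F(y)$. We first show that the chain has a reasonable chance of leaving $A_j$ without going up.

Let $P$ be the transition matrix, with killing included as an outcome. For a nonempty $A_j$ with $j<J$, put

$$W=-\sum_{y\in A_j}\log P(y,T(y)).$$

Each $T(y)$ has at most $K+1$ possible values, so its entropy is at most $\log(K+1)$. Thus $E[W]\le n_j\log(K+1)$, and $W\le2n_j\log(K+1)$ with probability at least $1/2$. For large $m$ a realization is correct on all of $Y$ with probability at least $1-2n\delta>1/2$. We fix a realization with both properties.

By the choice of $\lambda_{j+1}$, its map $T$ sends no point of $A_j$ to $A_{j+1}$. The orbit of any $y\in A_j$ therefore enters $A_{j-1}$ or is killed within $n_j$ steps, and repeats no point. The chain, which uses a fresh realization at each step, follows this orbit with probability at least

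$$e^{-W}\ge\gamma:=(K+1)^{-2n_j}.$$

An upward exit from $A_j$ requires an incorrect poll, so its probability within $n_j$ steps is at most $n_jp$. Applying these two bounds to successive blocks of $n_j$ steps, we find that the exit is upward with probability at most $n_jp/(n_jp+\gamma)$.

Lemma 1 therefore applies with $\rho_j=p(K+1)^{3n_j}$, and

$$\frac1J\log\prod_{j<J}\rho_j\le\log p+\frac{3n}{J}\log(K+1)=\log\delta+O(r^{d+1}h^{1-d}).$$

The right side tends to $-\infty$ by (4). ∎

*Proof of Theorem 1* Let $x^*\in X$ be infeasible or nonstationary. We will find an open neighborhood $U$ of $x^*$ such that

$$\sum_m Prob(x_m\text{ is defined and lies in }U)<\infty. \tag{5}$$

Countably many of these neighborhoods cover all such points. Since each scale ends w.p.1, the Borel–Cantelli lemma will then give the theorem.

If $x^*\notin\mathcal D$, take $U$ at positive distance from $\mathcal D$. For large $m$, the first poll at scale $h_m$ with center in $U$ causes breakdown unless it is incorrect. The terms of (5) are then at most $p_m$.

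Now let $x^*\in\mathcal D$, and let $f^\circ(x^*;v)<0$ for some $v\in T_{\mathcal D}(x^*)$. As in [4], we pass to an interior direction. Take $u\in\operatorname{int}T_{\mathcal D}(x^*)$ with $f^\circ(x^*;v)+L\|u\|<0$. Then $w=v+u$ is also interior. For $y\in\mathcal D$ near $x^*$ and small $t$, both $y+tu$ and $(y+tu)+tv$ are feasible. Hence

$$f^\circ(x^*;w)\le f^\circ(x^*;v)+L\|u\|<0 .$$

Choose $w_m\in V_m$ with $w_m\to w/\|w\|$. There is $\epsilon>0$ such that, for large $m$ and all $y\in\mathcal D$ within $3\epsilon$ of $x^*$,

$$y+h_mw_m\in\mathcal D,\qquad f(y+h_mw_m)\le f(y)-2\epsilon h_m .$$

Since $\eta=o(h)$, a correct poll at such a point moves to a feasible point and reduces $f$ by at least $\epsilon h_m$.

Let $U$ be an open ball about $x^*$, of radius at most $\epsilon$, on which $|\bar f-f(x^*)|<\epsilon^2/4$. Consider the first visit to $U$ at scale $h_m$. With probability at least $1-\epsilon p_m/h_m$, none of the next $\lfloor\epsilon/h_m\rfloor$ polls is incorrect. In that event the first poll either causes breakdown or moves to a feasible point, raising $\bar f$ by at most $Lh_m$. Each of the others reduces $f$ by at least $\epsilon h_m$.

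For large $m$, unless it breaks down, the chain thus arrives without stencil failure at a point where $F\le f(x^*)-\epsilon^2/2$. On $U$ we have $F>f(x^*)-\epsilon^2/4$. By Lemma 2, the $m$th term of (5) is at most

$$\epsilon p_m/h_m+2^{-\lfloor\epsilon^2/(24Lh_m)\rfloor},$$

which is summable. ∎

## 3 Examples

In this section we show that both cases of Theorem 1 are sharp up to logarithmic factors.

**Theorem 2** *Let $\phi$ and $N_1<N_2<\cdots$ be given, and let $\epsilon,\sigma\in(0,1)$. Assume one of*

$$\text{(a)}\quad\sum_m m\,h_m^{d-1}\phi_m^{-2}<\infty,\qquad\qquad\text{(b)}\quad\sum_m h_m^{d-1}\log(1/\phi_m)<\infty .$$

*Then there are a cube $\mathcal D=X$, a Lipschitz function $f$, a simulation satisfying Assumption 1 with this $\phi$, and an initial iterate with the following property. For any choice of direction sets satisfying (1), with probability at least $1-\epsilon$ the iteration does not break down, stencil failure occurs infinitely often, and $\{x_m\}$ converges to an interior point $x^*$ with $f^\circ(x^*;-e_1)=-1$.*

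*In case (a) the values are exact. In case (b) the finite values are averages of $N$ independent copies of $f(x)+\xi g(x)$, where $\xi$ is uniform on $[-\sigma,\sigma]$, $g$ is Lipschitz, and $0\le g\le1$. In particular, (2) holds with $c_F(\delta)=\sigma/\sqrt\delta$.*

At each scale the iteration will travel around a circuit. It descends a steep valley near $x^*$ and is then carried back to the top by a sequence of *stages*. It repeats the circuit until a false stencil failure occurs in the valley. The difficulty is to make the iteration climb without giving it a likely place to stop.

We first fix the parameters. Let

$$q_m=\min\{\phi_m,\ \epsilon/(6m^2)\},\qquad b_m=12-16h_m,\qquad J_m=b_m/(4h_m)=3\cdot2^m-4,$$

and

$$k_m=\begin{cases}\lceil2q_m^{-2}\log(J_m/q_m^2)\rceil&\text{in case (a)},\\ \lceil9\log(4J_m/q_m^4)\rceil&\text{in case (b)}.\end{cases} \tag{6}$$

Each hypothesis remains true with $q_m$ in place of $\phi_m$. In case (a) this forces $\log(1/q_m)=O(m)$, so $k_m=O(mq_m^{-2})$. In case (b), $k_m=O(m+\log(1/q_m))$. In both cases

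$$\sum_m k_mh_m^{d-1}<\infty. \tag{7}$$

We omit the index $m$ when it is fixed.

### 3.1 The Stages

A stage is a graph drawn in $Z^2$, with entrance $(0,0)$ and exit $(0,8)$. A *wire* $P\to Q\to\cdots$ is the directed path of unit edges with the listed corners. We use two components, each of which has one edge that is not a wire edge.

A *pump at $i$* is attached to five vertices $u_l=(i+l,0)$, $-2\le l\le2$, of a wire running to the right. It consists of

- the bypass wire $(i-2,0)\to(i-2,-2)\to(i+2,-2)\to(i+2,0)$;
- a *lift edge* joining $u_0$ to $u'=(i,1)$;
- the wire $u'\to u''=(i,2)$.

We call $u_{-1}$, $u_0$, and $u_1$ *marked*. These are the vertices that the simulation may wrongly reject.

A *switch from $u$ to $u''$* joins two vertices with midpoint $u'$. It consists of a *switch edge* $uu'$ and the wire $u'\to u''$.

In case (a) a stage consists of

- the wire $(0,0)\to(6k+2,0)$, with pumps at $6,12,\dots,6k$;
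- the exit wire $(6k,2)\to(0,2)\to(0,8)$.

In case (b) it consists of

- the wire $(0,0)\to(2k+8,0)$, with one pump at $6$;
- the exit wire $(6,2)\to(0,2)\to(0,8)$;
- $k$ switches from $(i,0)$ to $(i,2)$, for $i=10,12,\dots,2k+8$;
- the wire $(10,2)\to(4k+8,2)$;
- $k$ switches from $(i,2)$ to $(i,0)$, for $i=2k+10,2k+12,\dots,4k+8$;
- the return wire $(2k+10,0)\to(4k+8,0)\to(4k+8,-4)\to(2,-4)\to(2,0)$.

```
 3  ^
 2  ^ < < < < < <       > > > > > > X
 1              L       S   S   S   S
 0  > > > > > # # # > > > > X   > > v
-1      ^   v       ^               v
-2      ^   > > > > ^               v
-3      ^                           v
-4      ^ < < < < < < < < < < < < < <
```

**Fig. 1** A stage in case (b), with $k=2$. Marked vertices are shown by #, the vertices $u'$ of the pump and switches by L and S, and dead ends by X.

The *dead ends* are $(6k+2,0)$ in case (a), and $(2k+8,0)$ and $(4k+8,2)$ in case (b). The exit wire and the vertices $u'$ of the pumps are *raised*. In case (b), the wire $(10,2)\to(4k+8,2)$ and the midpoints of the first $k$ switches are *red*. No other vertices are raised or red.

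### 3.2 The Objective Function

Write $x=(z,x')\in R\times R^{d-1}$ and call $z$ the height. Let $\hat e$ be the first coordinate vector of $R^{d-1}$.

We will stack $J_m$ stages and fold them over a thin box. Let $\nu_m$ be the least multiple of $2h_m$ that is at least $(3k_m+5)(2h_m)^{d-1}$. Put

$$s_1=4,\qquad s_{m+1}=s_m+\nu_m+2h_m,\qquad Q_m=[s_m,s_m+\nu_m]\times[0,1]^{d-2}.$$

By (7), the sequence $s_m$ is bounded.

The box $Q_m$ contains at least $3k+5$ points of $2hZ^{d-1}$. Visit each of them once by a back and forth lattice path starting at $s_m\hat e$, and insert the midpoints. This gives a path $\Gamma(0),\Gamma(1),\dots$ with at least $6k+8$ steps of length $h$.

Take $J$ copies of the stage, translate copy $l$ by $(0,8l)$ for $0\le l<J$, and map the result into $R^d$ by

$$(i,j)\mapsto(-b+jh,\ \Gamma(i)).$$

Let $a_m=4h_m\hat e$. Add the *bottom wire* from $(-b,a_m+h\hat e)$ to $(-b,s_m\hat e)$ and the *top wire* from $(b,s_m\hat e)$ to $(b,a_m)$. Both are straight, with steps of length $h$. We call the resulting graph $G_m$ and identify it with its vertex set.

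With the point $(-b,a_m)$ adjoined, $G_m$ is obtained from a subgraph of the lattice $2hZ^d$ by inserting midpoints. By parity, two distinct vertices are either joined by an edge or at least $\sqrt2h$ apart.

The valley for scale $m$ is the segment

$$\Sigma_m=[-b_{m+1}+h_{m+1},\ b_m-h_m]\times\{a_m\}.$$

We put $\bar x_m=(0,a_m)$ and $x_0=\bar x_1$. Let $S$ be the closure of $\bigcup_m(G_m\cup\Sigma_m)$.

We record the distances between these sets. The graph $G_m$ has heights in $[-b_m-4h_m,b_m]$, while $b_{m+1}=b_m+8h_m$. The boxes $Q_m$ and $Q_{m+1}$ are $2h_m$ apart, and so are $a_m$ and $a_{m+1}$. It follows that $G_m$ is at distance at least $2h_m$ from every other $G_j$, and from every valley other than $\Sigma_m$ and $\Sigma_{m-1}$.

A vertex of $G_m$ is within $5h/4$ of one of those two valleys only at the following *junctions*. Each is a pair of points at distance $h$, and the third occurs only for $m\ge2$:

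$$\begin{aligned}(b,a_m)&\to(b-h,a_m),\\(-b,a_m)&\to(-b,a_m+h\hat e),\\(-b+h,a_{m-1})&\to(-b,a_{m-1}).\end{aligned} \tag{8}$$

The arrows show the intended direction of travel.

Next we assign values to the vertices. A vertex in copy $l$ has *floor* $\ell=l+1$ if it is raised, and $\ell=l$ otherwise. The bottom and top wires have floors $0$ and $J$. Wire edges preserve both floor and color.

Let $t$ be the mean of $N$ independent copies of $\xi$ in case (b), and let $t=0$ in case (a). In case (b), choose $\tau\in(0,1)$ so that, for $N=N_m$,

$$Prob(t>\tau)=Prob(t<-\tau)\ge1/3 .$$

In case (a) take $\tau=1/2$.

The wire edges form no directed cycle. Hence there is $\theta:G_m\to(0,\tau h)$ which decreases strictly along each of them. At each pump we also arrange that $\theta$ is larger at the first vertex after $u_{-2}$ on the bypass than at $u_{-1}$. We can do this because the only predecessor of that bypass vertex is $u_{-2}$. Define

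$$w(v)=(2\ell(v)/J-1)(b+2h)+\theta(v).$$

The first term increases by more than $8h$ from one floor to the next. A vertex on floor $\ell$ has height within $7h$ of $(2\ell/J-1)b$, so $|w(v)-z(v)|\le10h$.

For $v\in G_m$ let $\chi_v(x)=\max\{0,1-4\|x-v\|/h_m\}$. The supports of these functions are pairwise disjoint and miss the valleys. Define

$$f(x)=z+\sum_m\sum_{v\in G_m}(w(v)-z(v))\chi_v(x)+400\operatorname{dist}(x,S),$$

$$g(x)=\sum_m\ \sum_{v\in G_m\text{ red}}h_m\chi_v(x).$$

The two double sums have Lipschitz constants at most $40$ and $4$. Since $|t|\le1$,

$$f+tg=\psi+400\operatorname{dist}(\cdot,S),\quad\text{where }\psi\text{ is }45\text{-Lipschitz}. \tag{9}$$

On the valleys $f+tg=z$. At $v\in G_m$ it equals $w(v)+th$ if $v$ is red, and $w(v)$ otherwise.

Let $\mathcal D$ be a cube containing all points within distance $1$ of $S$. Near the origin,

$$f(x)=z+400\operatorname{dist}(x',\{0,a_1,a_2,\dots\}).$$

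Thus $x^*=0=\lim\bar x_m$ is an interior point with $f^\circ(x^*;-e_1)=-1$.

Finally we define the simulation. Let $B$ be the union, over all $m$, of the open balls of radius $h_m/4$ about the marked vertices of $G_m$ and the half-balls

$$\{x:\|x-\bar x_m\|\le h_m,\ z<0\}.$$

Each realization has an *alarm* event, independent of $t$. Its probability is $q_m$ if $N=N_m$, and $0$ for sample sizes not in the schedule. Set

$$\tilde f(x,N)=\begin{cases}\infty&\text{if }x\notin\mathcal D,\text{ or if there is an alarm and }x\in B,\\f(x)+tg(x)&\text{otherwise.}\end{cases}$$

Assumption 1 follows from $q_m\le\phi_m$ and Chebyshev's inequality.

### 3.3 The Iteration

We call a point *admissible* at scale $m$ if it is

- a vertex of $G_m$;
- a point of $hZ^d\cap\Sigma_m$ with $z\ge-b_m$; or
- for $m\ge2$, a point of $hZ^d\cap\Sigma_{m-1}$ with $z\le0$.

The spacings in § 3.2 show that an admissible point is at distance at least $2h$ from every $G_j$ with $j\ne m$. If it lies in a valley, it is also at distance at least $2h$ from every other valley.

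The next lemma shows that the directions other than $\pm e_i$ have no effect.

**Lemma 3** *Let $u$ be admissible at scale $m$.*

*(i) If $u$ is in a valley and $|z(u)|\le2$, a poll at $u$ moves to $u-he_1$ whenever that point is not rejected. At $u=\bar x_m$, an alarm causes stencil failure.*

*(ii) For every other admissible $u$, the minimum of $\tilde f$ on the closed ball of radius $h$ about $u$ is finite. It is attained, and only at points of $S$ of the form $u$ or $u\pm he_i$.*

*Proof* In (i) the ball of radius $h$ about $u$ misses the supports of the $\chi_v$. Hence $\tilde f\ge z$ on it, with equality at the points of $S$ that are not rejected. This proves the first claim. An alarm rejects every point of the ball about $\bar x_m$ with $z<0$, but not $\bar x_m$ itself. This proves the second.

In (ii) all points within $5h/4$ of $u$ lie outside the half-balls. The ball of radius $h$ contains a point $v\in S$ that is not rejected, because every marked vertex has an unmarked neighbor. Let $x\notin S$ be a point of the ball that is not rejected, and let $y$ be a nearest point of $S$. We show that a point of $S$ in the ball is better than $x$.

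If $\|x-y\|\ge h/4$, then (9) gives

$$\tilde f(x)\ge\tilde f(v)-90h+100h>\tilde f(v).$$

Suppose that $\|x-y\|<h/4$. Then $y$ is not rejected, since otherwise $x$ would be. By (9),

$$\tilde f(x)\ge\tilde f(y)+355\|x-y\|>\tilde f(y).$$

We also have $\|y-u\|<5h/4$. If $y$ is a vertex, it belongs to $G_m\subset hZ^d$ and so lies in the ball. If $y$ is in a valley whose line passes through $u$, then $y$ is the projection of $x$ on that segment, and again lies in the ball. By (8), the only remaining possibility is $u=(-b,a_m+h\hat e)$ and $y\in\Sigma_m$. In that case $y$ has the same height as $x$, and

$$\tilde f(y)\ge-b-h>w(u)=\tilde f(u).$$

So we need only minimize over the points of $S$ in the ball. On a valley $\tilde f=z$, and the lowest point of its intersection with the ball is a lattice point. ∎

*Proof of Theorem 2* By (1) and Lemma 3, we can find the moves by comparing the values at neighboring lattice points of $S$.

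The iteration descends the valleys. It crosses each junction in the direction shown in (8), because $w>b$ on the top wire and $w<-b-h$ on the bottom wire. Away from pumps, switches, and dead ends it follows the wires, because $\theta$ decreases along them.

At a pump the moves are as follows.

| Center | No alarm | Alarm |
|---|---|---|
| $u_{-2}$ | $u_{-1}$ | into the bypass |
| $u_{-1}$ | $u_0$ | $u_{-2}$ |
| $u_0$ | $u_1$ | $u'$ |
| $u_1$ | $u_2$ | $u_2$ |
| $u'$ | $u_0$ | $u''$ |

None of these polls fails. An iteration that enters at $u_{-2}$ leaves through $u_2$ or $u''$ w.p.1. Two polls without an alarm, followed by two with alarms, take it to $u''$. It therefore leaves through $u''$ with probability at least $(1-q)^2q^2\ge q^2/2$.

Now consider a switch from $u$ to $u''$. Call a poll *favorable* if $t<-\tau$ when $u'$ is red, or if $t>\tau$ when $u$ is red. Since $0<\theta<\tau h$, two favorable polls move the iteration from $u$ to $u'$ and then to $u''$. This has probability at least $1/9$.

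For any value of $t$, a poll at $u'$ moves to $u$ or $u''$. A poll at $u$ moves to $u'$ or forward along the wire, unless $u$ is a dead end. Hence stencil failure on $G_m$ is possible only at a dead end.

We claim that an iteration which enters a stage reaches its exit with probability at least

$$1-q^2/J. \tag{10}$$

In case (a) it reaches the exit unless it leaves all $k$ pumps through $u_2$. That has probability at most $e^{-kq^2/2}\le q^2/J$, by (6).

In case (b), an iteration that leaves the pump through $u_2$ returns to the pump if it crosses one switch in each of the two groups. It fails to do so with probability at most $2(8/9)^k$. The expected number of passes through the pump is at most $2/q^2$. So the exit is missed with probability at most $4q^{-2}e^{-k/9}\le q^2/J$, again by (6).

By (10), an iteration on the bottom wire climbs all $J$ stages with probability at least $1-q^2$. It then follows the top wire and descends $\Sigma_m$ to $\bar x_m$. There, stencil failure occurs with probability $q$. Otherwise the iteration moves to height $-h$. All lower lattice points of $\Sigma_m$ are outside $B$, so it continues to the bottom wire and begins another climb.

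The expected number of climbs is at most $1/q$. Starting from the bottom wire or from $\bar x_m$, the scale therefore ends with $x_m=\bar x_m$ with probability at least $1-q$.

It remains to pass from one scale to the next. Let $m\ge2$ and $x_{m-1}=\bar x_{m-1}$. With probability at least $1-2q_m$ the first two polls at scale $m$ have no alarm. They take the iteration down $\Sigma_{m-1}$ to height $-h_{m-1}$. The rest of that valley is outside $B$, so the iteration reaches the bottom wire of $G_m$ by the third junction in (8).

Hence $x_m=\bar x_m$ for every $m$ with probability at least $1-3\sum_m q_m\ge1-\epsilon$. Since $\bar x_m\to x^*$, the proof is complete. ∎

The proof explains the two thresholds. There are about $1/h$ stages, so a bounded region has room for about $h^{1-d}$ vertices in each. To gain one floor, the iteration needs about $\phi^{-2}$ attempts at a pump. With exact values each attempt uses a separate pump. With noisy values a loop of about $\log(1/\phi)$ vertices presents the same pump that many times.

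### 3.4 Consequences for the Sample Size

Call a schedule $\{N_m\}$ *safe* for a class of problems if some sequence of direction sets satisfying (1) gives the conclusion of Theorem 1 for every problem in the class.

**Corollary 1** *Fix $\beta,\sigma>0$. Consider the problems with compact epi-Lipschitz $\mathcal D$ that satisfy Assumption 1 with $\phi(N)=N^{-\beta}$ and $c_F(\delta)=\sigma/\sqrt\delta$. Let $\gamma>0$.*

*(a) For the problems with exact values, a schedule with $N_m$ of order $h_m^{-\gamma}$ is safe if $\gamma>(d-1)/(2\beta)$, and is not safe if $\gamma<(d-1)/(2\beta)$.*

*(b) For the whole class, a schedule with $\log N_m$ of order $h_m^{-\gamma}$ is safe if $\gamma>d-1$, and is not safe if $\gamma<d-1$. No polynomially bounded schedule is safe.*

*Proof* The negative statements follow from Theorem 2. The positive statement in (a) follows from Theorem 1(a), since $\beta\gamma>(d-1)/2\ge1$. For (b) take $\delta_m=N_m^{-\min\{\beta,1/2\}}$. Then $c_F(\delta_m)/\sqrt{N_m}\le\sigma N_m^{-1/4}\le h_m^{d+2}$ for large $m$, and Theorem 1(b) applies. ∎

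We close with three variations on the examples.

**Remark 1** The exponential lower bound does not require infinite values. Take $\phi(N)=1/N$ in case (b), and let an alarm add $50$ to the values on $B$ instead of rejecting them. Lemma 3 holds with "penalized" in place of "rejected", because $90h\le45<50$. No point is now misclassified, and breakdown is impossible. The mean square error is at most $2501/N$, so (2) holds with $c_F(\delta)=51/\sqrt\delta$.

The nonstationary limit still occurs with probability at least $1-\epsilon$ whenever $\sum_m h_m^{d-1}\log N_m<\infty$. With $N_m=h_m^{-3}$ and the directions (3), every hypothesis of Theorem 1 of [6] holds w.p.1, and its conclusion fails.

**Remark 2** In case (b) the analysis of the iteration used only that $t$ is symmetric, $|t|\le1$, and $t\ne0$ w.p.1. We may instead take $t=\pm\eta_m$ at scale $m$, with equal probabilities, for any $\eta_m\in(0,1]$. No positive bound on the errors in the values, however small, restores the polynomial threshold.

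**Remark 3** We used (7) only to keep $S$ bounded. If $\mathcal D=R^d$ is allowed, the construction in case (a) works for every positive $\phi$ and every strictly increasing schedule, and $f$ remains bounded below. Some boundedness hypothesis is therefore needed in Theorem 1, however fast the sample size grows.
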